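# Lower bounds for Lasso, Group Lasso and all convex penalties in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dedieu's L2 error bounds for Lasso and Group Lasso use a tuning parameter that depends on the confidence level $1-\delta$. They also charge for the largest groups, whether or not these are active. We prove lower bounds showing how far a change of penalty can improve these two features under the same assumptions. The bounds cover every convex penalty, including penalties built from the design matrix.

First, for a fixed penalty, the typical error times the error at confidence $1-\delta$ is at least of order $\sigma^2\log(1/\delta)/(\kappa n)$ in the worst case, where $\kappa$ is the restricted eigenvalue. The tail is therefore exponential rather than Gaussian, and Lasso attains this trade-off.

Second, let $\Gamma$ be the ratio between the target rates for large and small groups. Adapting to the size of the active groups, with exponentially small failure probability, costs a factor $\Gamma^{1/2}$ for any fixed convex penalty and $\Gamma^{1/3}$ with oracle tuning. It costs $\Gamma$ for any oracle-tuned convex function of the group norms. None of these exponents can be increased. A Lepski rule over Group Lasso weights avoids both obstructions.

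## 1 Introduction

Consider the linear model with deterministic design $X\in\mathbb R^{n\times p}$,
$$y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
and the estimators that solve
$$\min_{\beta\in\mathbb R^p}\ \frac1n\|y-X\beta\|^2+\lambda F(\beta),\qquad\lambda>0. \tag{1}$$
Here $\|\cdot\|$ is the L2 norm. A *convex penalty* is any proper, lower semicontinuous, convex function $F:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. It may depend on $X$, on $\sigma$ and on the sparsity level, and it need not be computable.

The coordinates are partitioned into $G$ groups of sizes $n_1\ge\dots\ge n_G$, and $\beta_g$ is the part of $\beta$ in group $g$. At most $s$ groups of $\beta^*$ are active, that is, nonzero. Their total size is $m^*$. The $s$ largest groups have total size $m_0=n_1+\dots+n_s$. Group Lasso uses $F(\beta)=\sum_g\|\beta_g\|$, and Lasso is the case where all groups are singletons.

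**Existing work on statistical performance.** Under a restricted eigenvalue condition with constant $\kappa$, Dedieu [4] gives the Group Lasso bound
$$\|\hat\beta-\beta^*\|^2\lesssim\frac{\sigma^2}{\kappa^2n}\Big(s\log(G/s)\log(1/\delta)+\gamma m^*\Big) \tag{2}$$
with probability $1-\delta$. The parameter $\lambda$ depends on $\delta$, and $\gamma$ must satisfy $\gamma m^*\ge m_0$.

For Lasso, Bellec, Lecué and Tsybakov [2, Theorem 4.2] use one value of $\lambda$ for all $\delta$. Their prediction error grows like $\sqrt{\log(1/\delta)}$, but their L2 error grows like $\log(1/\delta)$. The same term appears for sparse group Slope [8].

Huang and Zhang [6] obtain a bound in terms of $m^*$ with weights affine in $\sqrt{n_g}$. Their eigenvalue condition covers all unions of groups up to a given total size, however many groups they contain. Their upper bound and simulations suggest that unequal sizes harm Group Lasso. Further oracle inequalities and minimax bounds are in [9].

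On the side of lower bounds, Bellec [1] controls the prediction error of seminorm penalties through a noise barrier and a large signal bias. Zhang, Wainwright and Jordan [14] prove a polynomial gap in prediction for coordinate-separable penalties, and ask about other convex relaxations. Celentano and Montanari [3] treat general convex penalties under Gaussian designs in proportional asymptotics, where the gaps are constant factors. Rotationally invariant designs are studied in [11].

Two related phenomena occur in other models. The robustness of untuned basis pursuit is tied to a quotient property of the design [10, 13]. In heavy-tailed mean estimation, one estimator cannot be sub-Gaussian at all confidence levels [5].

**What this paper is about:** The natural improvement of (2) is
$$\|\hat\beta-\beta^*\|^2\lesssim_\kappa\frac{\sigma^2}{n}\Big(s\log(eG/s)+m^*+\log(1/\delta)\Big), \tag{3}$$
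for a single estimator, all $\delta$ and all $m^*$. We show that (3) is achievable by a tractable estimator under the assumptions of [4], and that every convex penalty misses it by a polynomial factor. For unequal groups this remains true when an oracle chooses $\lambda$ after seeing $y$ and $\beta^*$. To our knowledge, these are the first polynomial gaps in sparse L2 estimation that hold for all design-dependent convex penalties. In particular, no other convex penalty improves on the $\log(1/\delta)$ term of [2].

## 2 Statistical analysis

We divide $y$ by $\sigma$, set $A=X/\sqrt n$, and measure $\beta$ in units of $\sigma/\sqrt n$. After rescaling $F$, the model and Problem (1) become
$$Y=A\beta^*+\xi,\quad\xi\sim N(0,I_n),\qquad\min_\beta\ \tfrac12\|Y-A\beta\|^2+\lambda F(\beta). \tag{4}$$
All errors below must be multiplied by $\sigma/\sqrt n$ to return to the original units. We write $h=\hat\beta-\beta^*$ and assume $G\ge145s$. The letters $c,C$ denote positive absolute constants.

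### 2.1 L2 bound on the groups

Let $A_g$ be the submatrix formed by the columns of group $g$.

**Assumption 1.** $\|A_g\|_{\rm op}\le1$ for every $g$.

### 2.2 Restricted eigenvalue condition

Let $\Omega(s)$ be the set of vectors $x$ for which some set $\mathcal J$ of at most $s$ groups satisfies
$$\sum_{g\notin\mathcal J}\|x_g\|\le2\sum_{g\in\mathcal J}\|x_g\|+\sqrt s\,\|x_{\mathcal J}\|.$$

**Assumption 2.** $\|Ax\|^2\ge\kappa\|x\|^2$ for all $x\in\Omega(s)$.

We denote by $\mathcal A(s,\kappa)$ the designs satisfying both assumptions. These are the assumptions of [4] with its parameter $\alpha$ equal to $2$, and they imply those for every $\alpha\ge2$. Our lower bounds hold in the smaller class $\mathcal A(2s,\kappa)$.

### 2.3 Subgradient conditions

**Definition.** On a given design, $F$ has *accuracy* $(r,\delta)$ on a set $\Theta$ if the following holds for every $\beta^*\in\Theta$: with probability at least $1-\delta$, Problem (4) with $\lambda=1$ has a solution with $\|h\|\le r$. It has *oracle accuracy* $(r,\delta)$ if this holds with some $\lambda>0$ that may depend on $Y$ and $\beta^*$.

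This definition allows the most favorable solution in our lower bounds. Our upper bounds hold for every solution.

Each solution of (4) satisfies
$$\zeta:=A^T(\xi-Ah)\in\lambda\,\partial F(\hat\beta). \tag{5}$$
Theorem 1 turns accuracy into constraints on these subgradients.

**Theorem 1.** *Let $A$ be any design and $F$ any convex penalty.*

*(a) If $F$ has accuracy $(r,1/4)$ on a ray $\{Tv:T>0\}$, then every subgradient $\zeta$ of $F$, at any point, satisfies*
$$\langle\zeta,v\rangle\le r\|A^TAv\|.$$

*(b) For $\rho>0$, define the convex function $\Phi(x)=\min_{\|u\|\le\rho}F(x+u)$. If a solution of (4), for any $\lambda>0$, has $\|h\|\le\rho$, then its vector $\zeta$ satisfies*
$$\Phi(x)\le\Phi(\beta^*)\ \Longrightarrow\ \langle\zeta,x-\beta^*\rangle\le2\rho\|\zeta\|.$$

The proof is in Appendix A. Part (a) adapts the large signal bias of [1] to the L2 loss and to non-homogeneous penalties. Part (b) involves only the level sets of $F$, so it is unaffected by tuning.

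### 2.4 Lower bounds for L2 coefficient estimation

Let $\Theta_+$ be the vectors whose active groups are exactly $1,\dots,s$. Let $\Theta_-$ be the vectors with exactly $s$ active groups, all among the last $144s$. Let $m_-$ be the largest value of $m^*$ on $\Theta_-$, and set
$$H_+=s\log(eG/s)+m_0,\qquad H_-=s\log(eG/s)+m_-,\qquad\Gamma=H_+/H_-.$$

**Theorem 2.** *Let $n\ge CH_+$, $0<\kappa\le1/5$, $0<r\le\rho$ and $0<\delta\le1/8$. There are designs $A^{(1)},A^{(2)}\in\mathcal A(2s,\kappa)$ such that every convex penalty $F$ satisfies the following.*

*(a) Suppose that, on $A^{(1)}$, $F$ has accuracy $(r,1/4)$ on $\Theta_-$ and accuracy $(\rho,\delta)$ at some point of $\mathbb R^p$. Then*
$$\kappa\,r\rho\ge c\log(1/\delta).$$

*(b) Suppose that, on $A^{(1)}$, $F$ has oracle accuracies $(r,1/4)$ on $\Theta_-$ and $(\rho,\delta)$ on $\Theta_+$. Then*
$$\kappa r^2\ge c\,m_0\qquad\text{or}\qquad\kappa^{3/2}\,r\rho^2\ge c\sqrt{m_0}\,\log(1/\delta).$$

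*(c) Suppose that $F$ depends only on $(\|\beta_1\|,\dots,\|\beta_G\|)$ and that, on $A^{(2)}$, it has oracle accuracies $(r,1/4)$ on $\Theta_-$ and $(\rho,1/4)$ on $\Theta_+$. Then*
$$\kappa r^2\ge c\,m_0.$$
*The same conclusion holds for an arbitrary convex penalty that has these oracle accuracies on all designs in $\mathcal A(2s,\kappa)$.*

The proof is in Appendix B. Both designs have one small singular value, in a direction too spread out for Assumption 2 to constrain. For $A^{(1)}$, this direction is a sum of a bounded number of sparse vectors. A small bias on those vectors forces a convex penalty to be weak along their sum, and a large deviation of the noise then overcomes it.

### 2.5 Matching upper bounds

Define
$$\ell_0=2\sqrt{\log(16G/s)},\qquad H(\beta^*)=s\log(eG/s)+m^*,\qquad\Delta(\ell)=\frac{\ell\sqrt s}{\kappa}+\frac{2\log(1/\delta)}{\ell\sqrt s}.$$

**Theorem 3.** *Let $A\in\mathcal A(s,\kappa)$, let $\beta^*$ have at most $s$ active groups, and let $\delta\in(0,1)$. Each bound below holds with probability at least $1-\delta$.*

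*(a) If $\ell\ge4\ell_0+4\sqrt{m_0/s}$, the Group Lasso with $\lambda F(\beta)=\ell\sum_g\|\beta_g\|$ satisfies $\|h\|\le2\Delta(\ell)$.*

*(b) For $\ell\in\{1,2,4,\dots\}$, let $\hat\beta^{\ell}$ solve (4) with $\lambda F(\beta)=\sum_g(\ell+\sqrt{n_g})\|\beta_g\|$. Let $\hat\ell$ be the smallest grid value $\ell$ such that $\|\hat\beta^{\ell}-\hat\beta^{\ell'}\|\le8\ell'\sqrt s/\kappa$ for all grid values $\ell'\ge\ell$. Then*
$$\|\hat\beta^{\hat\ell}-\beta^*\|^2\le C\Big(\frac{H(\beta^*)}{\kappa^2}+\frac{\log(1/\delta)}{\kappa}\Big).$$

*(c) Suppose that $n_2=\dots=n_G=1$, $A\in\mathcal A(2s,\kappa)$ and $\ell\ge8(\ell_0+1)$. There is a convex penalty, depending only on $A$, $s$ and $\ell$, such that for each $\lambda\ge1$,*
$$\|h\|\le8\Delta(\lambda\ell)+4\lambda\sqrt{n_1/\kappa}.$$
*The last term can be omitted when $\beta_1^*=0$ and $\lambda=1$.*

The proof is in Appendix C. Part (a) is the group version of the bound in [2]. Part (b) combines the weights of [6] with Lepski's method [7], and proves (3). It requires only $O(\log(2+\|Y\|))$ Group Lasso fits, because $\hat\beta^\ell=0$ once $\ell\ge\|Y\|$.

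To compare Theorems 2 and 3, consider the requirement
$$\mathbb P\Big(\|\hat\beta-\beta^*\|^2\le L\,H(\beta^*)\Big)\ge1-e^{-H(\beta^*)} \tag{6}$$
for every $\beta^*$ with at most $s$ active groups. This confidence level is the group analogue of the one that Lasso attains in [2, Corollary 4.3]. The *price* of a class of procedures is the infimum of those $L$ for which, on each design in $\mathcal A(2s,\kappa)$, some member of the class satisfies (6).

**Corollary 1.** *Fix $\kappa\in(0,1/5]$, and let $n\ge CH_+$ and $\Gamma\ge2$. For every partition into groups, the following lower bounds hold.*

| Class of procedures | Price at least |
|---|---|
| Convex functions of the group norms, fixed or oracle $\lambda$ | $c\,\Gamma/\kappa$ |
| All convex penalties, fixed $\lambda$ | $c\,\Gamma^{1/2}/\kappa$ |
| All convex penalties, oracle $\lambda$ | $c\,\Gamma^{1/3}/\kappa$ |

*When $n_2=\dots=n_G=1$, all three are attained up to factors depending only on $\kappa$. For every partition, the estimator of Theorem 3(b) has price at most $C/\kappa^2$.*

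The proof is in Appendix D.

**Discussion:** Take singleton groups. For each $r\ge C\sqrt{s\log(ep/s)}/\kappa$, Theorem 3(a) gives one Lasso estimator that has accuracy $(r,1/4)$ and whose error at every level $\delta$ is
$$O\Big(r+\frac{\log(1/\delta)}{\kappa r}\Big).$$
By Theorem 2(a), no convex penalty with the same typical accuracy improves the second term once it dominates. This includes its dependence on $\kappa$.

It follows that no penalty chosen independently of $\delta$ satisfies (2) at all levels on all admissible designs. Indeed, (2) would give $r\rho=O(\sqrt{\log(1/\delta)})$ as $\delta\to0$. The expectation bound in [4] is derived by integrating (2) over $\delta$, a step that needs such a penalty. For Gaussian noise the expectation bound itself survives, as one sees by integrating Theorem 3(a).

**Comparison for unequal groups:** Theorem 2(c) shows that $\gamma m^*$ in (2) cannot be replaced by $m^*$. This is so for Group Lasso with any fixed weights and for Group Slope, even with oracle tuning and at constant confidence. Unweighted Group Lasso attains the resulting lower bound when $\Gamma\ge2$ and $\kappa$ is fixed. Theorem 3(b) escapes it by tuning an additive shift of the weights instead of a common multiplier.

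Our results have the following limits. The lower bounds are worst-case over designs and signal amplitudes. The last two rows of Corollary 1 use the confidence level in (6), and we make no claim about these rows in expectation. Their exponents are shown to be attained only for one large group among singletons. Finally, we do not determine the power of $\kappa$ in the prices.

## Appendix A. Proof of Theorem 1

We use the following observation here and in Appendix B.

**Selecting the noise.** Suppose that $F$ has accuracy, or oracle accuracy, $(r,\delta)$ at $\beta^*$. Let $\mathcal N$ be an event of probability at least $\delta+\mu$, where $\mu>0$. Choose $K_0$ with $\mathbb P(\|\xi\|>K_0)<\mu$. Then some $\xi\in\mathcal N$ with $\|\xi\|\le K_0$ admits a solution with $\|h\|\le r$. For this solution,
$$\|\zeta\|\le\|A\|_{\rm op}\big(K_0+\|A\|_{\rm op}\,r\big).$$
We apply this to signals of amplitude $T\to\infty$, with $\mu$ independent of $T$. The selected vectors $\zeta$ therefore remain bounded.

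**Proof of (a).** Fix $x$ and $\zeta\in\partial F(x)$. At the signal $Tv$, select a noise vector with $\langle\xi,Av\rangle\le0$, an event of probability at least $1/2$. We obtain $h_T$ with $\|h_T\|\le r$ and a bounded family $\zeta_T\in\partial F(Tv+h_T)$ such that
$$\langle\zeta_T,v\rangle=\langle\xi,Av\rangle-\langle h_T,A^TAv\rangle\le r\|A^TAv\|.$$
Monotonicity of $\partial F$ gives $\langle\zeta_T-\zeta,\,Tv+h_T-x\rangle\ge0$. Divide by $T$ and let $T\to\infty$.

**Proof of (b).** The function $\Phi$ is the infimal convolution of $F$ with the convex indicator of a ball, so it is convex. Its defining minimum is attained by lower semicontinuity.

If $\Phi(x)\le\Phi(\beta^*)$, there is $x'$ with $\|x'-x\|\le\rho$ and
$$F(x')=\Phi(x)\le\Phi(\beta^*)\le F(\hat\beta).$$
By (5), $\langle\zeta,x'-\hat\beta\rangle\le0$. Replacing $x'$ by $x$ and $\hat\beta$ by $\beta^*$ changes this inner product by at most $2\rho\|\zeta\|$. $\square$

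## Appendix B. Proof of Theorem 2

### B.1 A bound on the noise

For a vector $x$, let $\mathcal J_0$ index its $s$ groups of largest norm, and write
$$P(x)=\sum_{g\in\mathcal J_0}\|x_g\|,\quad Q(x)=\sum_{g\notin\mathcal J_0}\|x_g\|,\quad S(x)=\sqrt s\,\|x_{\mathcal J_0}\|,\quad N(x)=S(x)+Q(x).$$
Note that $P(x)\le S(x)\le\sqrt s\|x\|$. The next lemma follows the approach of [2].

**Lemma 1.** *Under Assumption 1, there is a closed set $\mathcal E(A)$ of standard Gaussian measure at least $7/8$ such that, for all $\xi_0\in\mathcal E(A)$ and all $x$,*
$$\langle\xi_0,Ax\rangle\le\sum_g\sqrt{n_g}\,\|x_g\|+\ell_0N(x)\le\big(\sqrt{m_0/s}+\ell_0\big)N(x).$$

*Proof.* For nonnegative numbers $f_g$, let $\bar f^2$ be the mean of the $s$ largest values of $f_g^2$. The remaining $f_g$ are at most $\bar f$. Rearrangement and Cauchy–Schwarz give
$$\sum_gf_g\|x_g\|\le\bar f\,N(x). \tag{7}$$
Taking $f_g=\sqrt{n_g}$ proves the second inequality.

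For the first, take $f_g=(\|A_g^T\xi\|-\sqrt{n_g})_+$. Gaussian concentration gives $\mathbb P(f_g>t)\le e^{-t^2/2}$, hence $\mathbb Ee^{f_g^2/4}\le2$. By Jensen's inequality,
$$\mathbb Ee^{\bar f^2/4}\le\frac1s\sum_g\mathbb Ee^{f_g^2/4}\le\frac{2G}s.$$
By Markov's inequality, $\mathcal E(A)=\{\bar f\le\ell_0\}$ has measure at least $7/8$. The claim follows from (7). $\square$

We also use Gaussian isoperimetry. If $\mathcal E$ is closed and has measure at least $1/2$, then
$$D=\operatorname{dist}(\xi,\mathcal E)\quad\text{satisfies}\quad\mathbb P(D>t)\le e^{-t^2/2}\quad\text{for all }t\ge0. \tag{8}$$

### B.2 Construction of the designs

Let $E$ be the coordinate subspace of groups $1,\dots,s$, and set
$$\mathcal O=\big\{v\in E:\ \|v_g\|=\sqrt{n_g/m_0}\ \text{ for all }g\le s\big\}.$$
The elements of $\mathcal O$ are unit vectors in $\Theta_+$.

Choose one coordinate in each of the last $144s$ groups, and split these coordinates into $144$ blocks of size $s$. Let $v_i\in\Theta_-$ equal $s^{-1/2}$ on block $i$ and zero elsewhere. Define the unit vector
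$$a=\frac1{12}\sum_{i=1}^{144}v_i.$$
Let $U$ be the span of $E$ and the chosen coordinates, and let
$$\mathcal T=\Big\{x\in U^\perp:\ \|x\|\le1,\ \sum_g\|x_g\|\le6\sqrt s\Big\}.$$

On $\mathcal T$ we have $N(x)\le7\sqrt s$. Lemma 1 for the identity matrix, together with (8), gives $\mathbb E\sup_{x\in\mathcal T}|\langle\xi',x\rangle|\le C\sqrt{H_+}$ for a standard Gaussian vector $\xi'$. The matrix deviation inequality [12, Theorem 9.1.1] states that a standard Gaussian matrix $W$ with $n'$ rows satisfies
$$\mathbb E\sup_{x\in\mathcal T}\Big|\|Wx\|-\sqrt{n'}\|x\|\Big|\le C\,\mathbb E\sup_{x\in\mathcal T}|\langle\xi',x\rangle|.$$
Take $n'=n-\dim U$. If the constant in $n\ge CH_+$ is large enough, there is therefore a matrix $M$ with $n'$ rows such that
$$\big|\|Mx\|^2-\|x\|^2\big|\le1/4\qquad\text{for all }x\in\mathcal T.$$

For a unit vector $z\in U$ and $\eta\in(0,1]$, define the block-diagonal matrix
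$$B=\big(I_U-(1-\eta)zz^T\big)\oplus M.$$
We use $z=a$ for $A^{(1)}$. For $A^{(2)}$ we use $z=(5a-b)/\sqrt{26}$, with a fixed $b\in\mathcal O$.

Let $x\in\Omega(2s)$ be a unit vector. Then $\sum_g\|x_g\|\le4\sqrt{2s}\le6\sqrt s$, so $|\langle x,a\rangle|\le1/2$. For both choices of $z$, this gives $\langle x,z\rangle^2\le3.5^2/26<1/2$. The projection of $x$ on $U^\perp$ lies in $\mathcal T$, and hence
$$1/4\le\|Bx\|^2\le5/4.$$
Vectors supported on one group belong to $\Omega(2s)$. Thus $A=2\sqrt\kappa\,B$ belongs to $\mathcal A(2s,\kappa)$ whenever $\kappa\le1/5$.

The substitution $\beta\mapsto2\sqrt\kappa\,\beta$ replaces $A$ by $B$ and multiplies $r$ and $\rho$ by $2\sqrt\kappa$. It therefore suffices to prove the three conclusions for the design $B$, with the factors of $\kappa$ removed. We use these units for the rest of the appendix.

For parts (a) and (b), define $t$ by $\mathbb P(N(0,1)\ge t)=3\delta$. Since $\delta\le1/8$, we have $t>0$ and $t^2\ge c\log(1/\delta)$. For part (c), take $t=1/2$. In all cases, set
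$$\eta=\min\{1,\ t/(2\rho)\},\qquad w=Bz/\eta.$$
Then $\|w\|=1$ and $B^TBz=\eta^2z$. Also $\|B^TBx\|\le\|x\|$ for $x\in U$. The vector $\zeta$ in (5) consequently satisfies
$$|\langle\zeta,x\rangle-\langle\xi,Bx\rangle|\le\|h\|\qquad\text{for every unit vector }x\in U, \tag{9}$$
and
$$\langle\xi,w\rangle\ge t,\ \ \|h\|\le\rho\quad\Longrightarrow\quad\langle\zeta,z\rangle\ge\eta t-\eta^2\rho\ge\eta t/2. \tag{10}$$

### B.3 Proof for fixed tuning

Here $z=a$. By Theorem 1(a), every subgradient of $F$ satisfies $\langle\zeta,v_i\rangle\le r$ for all $i$. Hence $\langle\zeta,a\rangle\le12r$.

At the point where $F$ has accuracy $(\rho,\delta)$, select a noise vector with $\langle\xi,w\rangle\ge t$. By (10), $\eta t\le24r$. If $\eta<1$, this reads $t^2\le48r\rho$. If $\eta=1$, it gives $t^2\le576r^2\le576r\rho$. This proves (a).

### B.4 Proof for oracle tuning

Let $\Phi$ be as in Theorem 1(b). We first show that accuracy on small groups forces the level sets of $\Phi$ to be narrow in some direction of the large groups.

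**Lemma 2.** *On either design, suppose that $F$ has oracle accuracy $(r,1/4)$ on $\Theta_-$, with $r\le\sqrt{m_0}/16$. Fix $\theta\ge32r/\sqrt{m_0}$. For every sufficiently large $T$, there is $v\in\mathcal O$ such that*
$$\Phi(Ta/12)<\Phi(\theta Tv).$$

*Proof.* Choose $i$ maximizing $\Phi(Tv_i)$. Since $a/12$ is the average of $v_1,\dots,v_{144}$, convexity gives $\Phi(Ta/12)\le\Phi(Tv_i)$.

Let $\omega$ be the projection of $B^T\xi$ on $E$. Each of its $m_0$ coordinates is a centered Gaussian variable of variance at least $25/26$, so $\mathbb P(|\omega_j|<1/4)\le0.21$. By Markov's inequality, with probability at least $0.58$, at least half of these coordinates have absolute value $1/4$ or more. On this event,
$$\max_{v\in\mathcal O}\langle\xi,Bv\rangle=\sum_{g\le s}\sqrt{\frac{n_g}{m_0}}\,\|\omega_g\|\ge\frac{\|\omega\|_1}{\sqrt{m_0}}\ge\frac{\sqrt{m_0}}8.$$
The event is invariant under $\xi\mapsto-\xi$. Its intersection with $\{\langle\xi,Bv_i\rangle\le0\}$ therefore has probability at least $0.29$.

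At the signal $Tv_i$, select a noise vector in this intersection, and let $v$ attain the maximum above. By (9),
$$\langle\zeta,v_i\rangle\le r,\qquad\langle\zeta,v\rangle\ge\sqrt{m_0}/16.$$
Thus $\langle\zeta,\theta Tv-Tv_i\rangle\ge Tr$, which exceeds $2\rho\|\zeta\|$ for large $T$. Since $\|h\|\le r\le\rho$, the contrapositive of Theorem 1(b) gives $\Phi(\theta Tv)>\Phi(Tv_i)$. $\square$

**Proof of (b).** Here $z=a$. If $r>\sqrt{m_0}/16$, the first alternative holds. Otherwise, apply Lemma 2 with $\theta=32r/\sqrt{m_0}$, and consider the signal $\theta Tv\in\Theta_+$.

The vectors $w$ and $Bv$ are orthogonal, so the event
$$\{\langle\xi,w\rangle\ge t,\ \langle\xi,Bv\rangle\le0\}$$
has probability $3\delta/2$. Select a noise vector in it. By (9) and (10), $\langle\zeta,v\rangle\le\rho$ and $\langle\zeta,a\rangle\ge\eta t/2$. Theorem 1(b) with $x=Ta/12$ now gives
$$T\big(\eta t/24-\theta\rho\big)\le2\rho\|\zeta\|.$$
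Letting $T\to\infty$, we obtain $\eta t\le24\theta\rho$.

If $\eta=1$, then $t\ge2\rho$, so $\theta\ge1/12$ and $r\ge\sqrt{m_0}/384$. If $\eta<1$, then
$$t^2\le48\,\theta\rho^2=1536\,r\rho^2/\sqrt{m_0}.$$
These are the two alternatives in (b).

**Proof of (c).** Here $z=(5a-b)/\sqrt{26}$. Suppose that $r\le\sqrt{m_0}/1920$. Apply Lemma 2 with $\theta=1/60$ and amplitude $60T$. For every large $T$, it gives $v\in\mathcal O$ with $\Phi(5Ta)<\Phi(Tv)$.

If $F$ depends only on the group norms, then $F$ and $\Phi$ are invariant under orthogonal maps within groups. Hence
$$\Phi(5Ta)<\Phi(Tb). \tag{11}$$
At the signal $Tb$, select a noise vector with $\langle\xi,w\rangle\ge1/2$, an event of probability greater than $0.3$. By (10), (11) and Theorem 1(b),
$$T\sqrt{26}\,\eta/4\le\langle\zeta,5Ta-Tb\rangle\le2\rho\|\zeta\|.$$
This is impossible for large $T$. Therefore $r>\sqrt{m_0}/1920$.

Finally, suppose that an arbitrary $F$ has the stated oracle accuracies on all designs. After obtaining $v$ from Lemma 2, use the design with $b=v$ in the last step, so that (11) holds without any invariance. The bound on $\|\zeta\|$ is uniform in $b$, because $\|B\|_{\rm op}\le\max\{1,\|M\|_{\rm op}\}$. The same contradiction follows. $\square$

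## Appendix C. Proof of Theorem 3

We first isolate the deterministic part of the argument.

**Lemma 3.** *Let $A$ satisfy Assumption 2. Suppose that, for some $D\ge0$ and $\ell>0$,*
$$\|Ah\|^2\le D\|Ah\|+\tfrac\ell4N(h)+\ell\big(P(h)-Q(h)\big). \tag{12}$$
*Set $\Delta_D(\ell)=\ell\sqrt s/\kappa+D^2/(\ell\sqrt s)$. Then*
$$\|h\|\le2\Delta_D(\ell),\qquad\|Ah\|\le2\sqrt\kappa\,\Delta_D(\ell),\qquad Q(h)\le6\sqrt s\,\Delta_D(\ell).$$

*Proof.* We omit the arguments $h$ and $\ell$. The arithmetic–geometric mean inequality gives $D\le\sqrt\kappa\,\Delta_D/2$.

Suppose that $Q\le2P+S$. Then $h\in\Omega(s)$, and
$$\|Ah\|^2\le D\|Ah\|+\tfrac54\ell\sqrt s\,\|h\|\le\big(D+\tfrac54\ell\sqrt{s/\kappa}\big)\|Ah\|\le2\sqrt\kappa\,\Delta_D\|Ah\|. \tag{13}$$
The three bounds follow from (13), Assumption 2 and $Q\le3\sqrt s\|h\|$.

Otherwise $P+S/4\le Q/2$, and (12) gives $\|Ah\|^2+\ell Q/4\le D\|Ah\|$. Hence $\|Ah\|\le D$ and $Q\le D^2/\ell$. Each group outside $\mathcal J_0$ has norm at most $P/s$, so
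$$\|h\|^2\le(S^2+PQ)/s\le2Q^2/s.$$
The three bounds follow again. $\square$

By (5), every solution satisfies
$$\|Ah\|^2\le\langle\xi,Ah\rangle+\lambda F(\beta^*)-\lambda F(\hat\beta). \tag{14}$$
Since $\beta^*$ has at most $s$ active groups,
$$\sum_g\big(\|\beta_g^*\|-\|\hat\beta_g\|\big)\le P(h)-Q(h). \tag{15}$$
In each part we choose a closed set $\mathcal E$ of measure at least $1/2$. We let $\xi_0$ be a point of $\mathcal E$ nearest to $\xi$, and put $D=\|\xi-\xi_0\|$. By (8), with probability at least $1-\delta$ we have $D^2\le2\log(1/\delta)$, and then $\Delta_D\le\Delta$.

**Proof for Group Lasso.** Take $\mathcal E=\mathcal E(A)$. Lemma 1 gives $\langle\xi,Ah\rangle\le D\|Ah\|+\frac\ell4N(h)$. Together with (14) and (15), this yields (12). Lemma 3 proves (a).

**Proof for the Lepski rule.** Take the same set $\mathcal E$. Inactive groups contribute zero to the sum below, so Cauchy–Schwarz gives
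$$\sum_g\sqrt{n_g}\big(\|h_g\|+\|\beta_g^*\|-\|\hat\beta_g\|\big)\le2\sum_{g\text{ active}}\sqrt{n_g}\,\|h_g\|\le2\sqrt{m^*/s}\;S(h).$$
By (14), (15) and the first inequality of Lemma 1, (12) holds for every $\ell\ge4\ell_0+8\sqrt{m^*/s}$.

Let $\ell^*$ be the smallest grid value that is at least
$$\max\big\{4\ell_0+8\sqrt{m^*/s},\ D\sqrt{\kappa/s}\big\}.$$
It is at most twice this maximum. For all grid values $\ell\ge\ell^*$, Lemma 3 gives $\|\hat\beta^\ell-\beta^*\|\le4\ell\sqrt s/\kappa$. Thus $\hat\ell\le\ell^*$, and
$$\|\hat\beta^{\hat\ell}-\beta^*\|\le\|\hat\beta^{\hat\ell}-\hat\beta^{\ell^*}\|+\|\hat\beta^{\ell^*}-\beta^*\|\le\frac{12\ell^*\sqrt s}\kappa\le C\Big(\frac{\sqrt{H(\beta^*)}}\kappa+\frac D{\sqrt\kappa}\Big).$$
This proves (b).

**Proof for one large group.** Write $\beta=(\beta_1,\beta')$ and $A=(A_1,A')$. Let $\Pi$ be the orthogonal projector onto the range $V$ of $A_1$. Set $\tilde A=(I-\Pi)A'$, $\ell_1=\ell_0+1$ and $R=2\sqrt{n_1}$. Define the compact convex set
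$$K=\big\{k\in V:\ \|k\|\le R,\ \ \langle k,A'x\rangle\le\ell_1N(x)\text{ for all }x\in\mathbb R^{G-1}\big\}$$
and the penalty
$$F(\beta)=\max_{k\in K}\langle k,A_1\beta_1\rangle+\ell\|\beta'\|_1.$$
The second constraint in $K$ limits how much of the bias on the large group can pass to the singletons.

The matrices $\Pi A'$ and $\tilde A$ have columns of norm at most one. Lemma 1 applies to each, with upper bound $\ell_1N(x)$. Take
$$\mathcal E=\mathcal E(\Pi A')\cap\mathcal E(\tilde A)\cap\{\|\Pi\xi\|\le R\}.$$
Its measure is at least $1-\frac18-\frac18-\frac14=\frac12$, and $\Pi\xi_0\in K$.

The matrix $\tilde A$ satisfies Assumption 2. Indeed, given $x\in\Omega(s)$ in $\mathbb R^{G-1}$, choose $\bar x$ with $A_1\bar x=-\Pi A'x$. Then $(\bar x,x)\in\Omega(2s)$, and its image under $A$ is $\tilde Ax$.

*The singletons.* Let $u=\xi-Ah$ be the residual. Optimality in $\beta_1$ gives $\Pi u=\lambda k$ for some $k\in K$. Moreover, $(I-\Pi)u=(I-\Pi)\xi-\tilde Ah'$. Optimality in $\beta'$ gives
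$$\lambda\ell\big(Q(h')-P(h')\big)\le\langle u,A'h'\rangle=\lambda\langle k,A'h'\rangle+\langle\xi,\tilde Ah'\rangle-\|\tilde Ah'\|^2.$$
Therefore
$$\|\tilde Ah'\|^2\le D\|\tilde Ah'\|+(1+\lambda)\ell_1N(h')+\lambda\ell\big(P(h')-Q(h')\big).$$
Since $(1+\lambda)\ell_1\le\lambda\ell/4$, Lemma 3 applies with parameter $\lambda\ell$. Writing $\bar\Delta=\Delta_D(\lambda\ell)$, we get
$$\|h'\|\le2\bar\Delta,\qquad\|\tilde Ah'\|\le2\sqrt\kappa\,\bar\Delta,\qquad Q(h')\le6\sqrt s\,\bar\Delta.$$

*The large group.* If $\|h_1\|\le6\bar\Delta$, then $\|h\|\le8\bar\Delta$ and both claims of (c) hold. Otherwise $Q(h')\le\sqrt s\|h_1\|$, so $h\in\Omega(2s)$. Since $\Pi Ah=\Pi\xi-\lambda k$,
$$\sqrt\kappa\,\|h\|\le\|\tilde Ah'\|+\|\Pi Ah\|\le2\sqrt\kappa\,\bar\Delta+D+(1+\lambda)R\le\tfrac52\sqrt\kappa\,\bar\Delta+4\lambda\sqrt{n_1}.$$
This proves the first claim.

It remains to treat $\beta_1^*=0$ and $\lambda=1$ in the case $h\in\Omega(2s)$. As $\Pi\xi_0\in K$ and $h_1=\hat\beta_1$,
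$$\langle\xi_0,A_1h_1\rangle\le\max_{k\in K}\langle k,A_1\hat\beta_1\rangle.$$
Also $\langle\xi_0,A'h'\rangle\le2\ell_1N(h')\le\frac\ell4N(h')$. Substituting in (14) gives
$$\|Ah\|^2\le D\|Ah\|+\tfrac\ell4N(h')+\ell\big(P(h')-Q(h')\big)\le D\|Ah\|+\tfrac54\ell\sqrt s\,\|h\|.$$
The computation in (13) now yields $\|h\|\le2\bar\Delta$. $\square$

## Appendix D. Proof of Corollary 1

**Lower bounds.** Since $G\ge145s$, we have $e^{-H(\beta^*)}\le1/8$ for every $\beta^*$. Requirement (6) thus gives accuracies $(r,1/4)$ on $\Theta_-$ and $(\rho,\delta)$ on $\Theta_+$, or the corresponding oracle accuracies, with
$$r^2=LH_-,\qquad\rho^2=LH_+,\qquad\delta=e^{-H_+}.$$
The assumption $\Gamma\ge2$ implies $m_0\ge H_+/2$. We apply the three parts of Theorem 2.

- Part (c) gives $\kappa LH_-\ge cH_+$, so $\kappa L\ge c\,\Gamma$.
- Part (a) gives $\kappa L\sqrt{H_-H_+}\ge cH_+$, so $\kappa L\ge c\,\Gamma^{1/2}$.
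- Part (b) gives either $\kappa L\ge c\,\Gamma$ or $(\kappa L)^{3/2}H_-^{1/2}H_+\ge cH_+^{3/2}$. In both cases $\kappa L\ge c\,\Gamma^{1/3}$.

**Upper bounds.** Apply Theorem 3 with $\delta=e^{-H(\beta^*)}$. Part (b) gives price at most $C/\kappa^2$ for every partition.

Now let $n_2=\dots=n_G=1$, and allow implicit constants to depend on $\kappa$. Then $H(\beta^*)\in[H_-/2,H_-]$ if $\beta_1^*=0$, and $H(\beta^*)\in[H_+/2,H_+]$ otherwise.

Part (a), with the smallest allowed $\ell$, gives $\|h\|^2\lesssim H_+$. Group Lasso therefore has price $O(\Gamma)$.

In part (c), take $\ell=8(\ell_0+1)\Gamma^q$ with $0<q\le1/2$, so that $\ell\sqrt s\asymp\Gamma^q\sqrt{H_-}$. If $\beta_1^*=0$, the choice $\lambda=1$ gives
$$\|h\|^2\lesssim\Gamma^{2q}H_-.$$
If $\beta_1^*\ne0$, any $\lambda\ge1$ gives
$$\|h\|^2\lesssim\big(\lambda^2+\lambda^{-2}\Gamma^{1-2q}\big)H_+.$$
For fixed tuning, $q=1/4$ and $\lambda=1$ give price $O(\Gamma^{1/2})$. For oracle tuning, take $q=1/6$, with $\lambda=1$ when $\beta_1^*=0$ and $\lambda=\Gamma^{1/6}$ otherwise. The price is then $O(\Gamma^{1/3})$. $\square$
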